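# Maximum-Likelihood Factor Analysis: Hardness, Approximation, and Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the likelihood of a factor analysis model be maximized globally in polynomial time when the number of factors is fixed? With known or equal noise variances, one eigendecomposition suffices. With a separate unknown variance for each of $p$ variables, we show that the problem is NP-hard, already for one factor. For every $\delta>0$, it is NP-hard to approximate the smallest Kullback–Leibler discrepancy within an additive $p^{1-\delta}$, or within a factor $1+p^{-\delta}$. In the other direction, for every fixed number $m$ of factors we give a deterministic polynomial-time approximation scheme with relative error $\varepsilon$. It needs no incoherence, spectral gap or identifiability assumption. If an additive $O(m^3)$ is allowed, the exponent of the running time does not depend on $\varepsilon$. The same construction gives a proper agnostic learner for arbitrary Gaussian data, with sample size linear in $p$.

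## 1 Introduction

Factor analysis explains the dependence among $p$ observed variables by $m$ latent factors and independent noise. Its covariance matrices form the set
$$\mathcal F_m=\{\Delta+\Gamma\Gamma^\top:\ \Delta\succ0\text{ diagonal},\ \Gamma\in\mathbb R^{p\times m}\}.$$
This is also the generative model of a linear variational autoencoder with one learned output variance per coordinate. For centered data with sample covariance $S\succ0$, maximizing the likelihood amounts to minimizing
$$\mathcal K(\Sigma)=\operatorname{tr}(S\Sigma^{-1})-\log\det(S\Sigma^{-1})-p
=2\,\mathrm{KL}\big(\mathcal N(0,S)\,\|\,\mathcal N(0,\Sigma)\big)\tag{1}$$
over $\mathcal F_m$. We write $\mathrm{OPT}$ for the infimum. It need not be attained, because a noise variance can tend to zero.

The estimator goes back to Lawley [14]. It is computed by quasi-Newton methods [11], by EM [18] or by difference-of-convex programming [12], all of which are local methods. If $\Delta$ is known or is a multiple of the identity, the global optimum is given by eigenvectors [19]. If $S$ lies exactly in the model, a decomposition can be found in polynomial time for fixed $m$ [20]. Neither case covers the general problem. To our knowledge, no global polynomial-time guarantee and no hardness result was known for (1) at any fixed $m$, including $m=1$.

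### 1.1 The question and the contributions

The question is how closely $\mathrm{OPT}$ can be approached in polynomial time when $m$ is fixed and $S$ is arbitrary. Let $L$ be the bit length of $S$.

1. **Hardness for every fixed number of factors (Section 3).** Theorem 3.3 shows that additive error $p^{1-\delta}$ and relative error $p^{-\delta}$ are both NP-hard to achieve. The instances are correlation matrices with smallest eigenvalue at least $3/4$.

2. **An efficient approximation scheme (Section 4).** Theorem 4.5 finds a model with discrepancy at most $\mathrm{OPT}+\varepsilon\min\{\mathrm{OPT},p\}+O(m^3)$ in time $2^{\tilde O(m^4/\varepsilon)}L^{O(m)}$. The main step is Lemma 4.2: ridge regression on $m$ well-chosen variables estimates all $p$ noise variances within a factor $O(m^2)$.

3. **Relative error at every scale (Section 5).** Theorem 5.2 achieves $(1+\varepsilon)\mathrm{OPT}$, up to an exponentially small term, in polynomial time for fixed $m$ and $\varepsilon$.

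4. **Proper agnostic learning (Section 6).** Theorem 6.2 achieves population discrepancy $(1+\varepsilon)\mathrm{OPT}+\varepsilon$ from a sample of size linear in $p$. The factor $1+\varepsilon$ cannot be replaced by $1$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 1.2 Relation to earlier work

The closest complexity results are those of Tunçel, Vavasis and Xu [20]. They solve exact diagonal-plus-low-rank decomposition in polynomial time for bounded rank. They also prove that exact and approximate versions are NP-hard when the rank is part of the input. Bertsimas, Copenhaver and Mazumder [5] certify optimality for a different loss by branch and bound, without a polynomial time bound. Dagan, Daskalakis and Kandiros [6] analyze EM for one latent variable when the data follow the model. Here the rank is fixed, the loss is the likelihood, and the data need not follow the model.

Several ingredients are established. The formulation of (1) through residual correlations is due to Howe [9]. The variational identity in Proposition 2.2 is the one underlying EM [17], and conditional total correlation is used as a learning objective in [21]. Our reduction passes through a sum of fourth powers on the sphere, whose hardness is known [3]. We build the instances from the Motzkin–Straus theorem [15] because we also need a tight frame.

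The algorithms use maximum-volume bases [2], enumeration of a leading eigenspace [13] and leverage-score sampling [7]. Section 6 adds a leakage term for a span from a finite library to a Wishart term from an independent sample. Hamzi and Owhadi [8] use this accounting for Gaussian classification with a known noise shape.

### 1.3 Organization

Part I treats a given matrix $S$. Section 2 rewrites the problem in terms of linear encoders, Section 3 proves hardness, and Sections 4 and 5 give the algorithms. Part II applies the construction to learning from samples. Section 7 discusses the limits of the results, and Section 8 concludes.

# Part I. Theory

## 2 The likelihood as a function of an encoder

### 2.1 Encoders and residual dependence

Throughout, $1\le m<p$, $0<\varepsilon\le1$ and $X\sim\mathcal N(0,S)$. Logarithms are natural, $\|\cdot\|$ is the operator norm, and constants in $O(\cdot)$ are absolute. The function $\phi(x)=x-1-\log x$ satisfies
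$$x\le2+2\phi(x),\qquad \phi(x)\ge\frac{(x-1)^2}{2\max\{1,x\}^2}.\tag{2}$$

**Definition 2.1 (Encoder).** An encoder is a matrix $W\in\mathbb R^{p\times m}$. Its output is $Z=W^\top X+\xi$, with independent $\xi\sim\mathcal N(0,I_m)$. Put
$$C_W=\operatorname{Cov}(X\mid Z)=(S^{-1}+WW^\top)^{-1},\qquad
\Sigma_W=\operatorname{diag}(C_W)+S-C_W.$$
For positive diagonal $\Delta$, put
$$T(W)=\sum_i\log(C_W)_{ii}-\log\det C_W,\qquad
R_\Delta(W)=\operatorname{tr}\phi(\Delta^{-1/2}C_W\Delta^{-1/2}).$$

The matrix $S-C_W$ is positive semidefinite of rank at most $m$, so $\Sigma_W\in\mathcal F_m$. Hadamard's inequality gives $T\ge0$, and direct expansion gives
$$R_\Delta(W)=T(W)+\sum_i\phi\big((C_W)_{ii}/\Delta_{ii}\big).\tag{3}$$
For a model $\Sigma=\Delta+\Gamma\Gamma^\top$, define its posterior encoder by
$$W_\Sigma=\Delta^{-1}\Gamma(I+\Gamma^\top\Delta^{-1}\Gamma)^{-1/2}.$$
The Woodbury identity gives $W_\Sigma W_\Sigma^\top=\Delta^{-1}-\Sigma^{-1}$.

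**Proposition 2.2 (Variational bounds).** For every encoder $W$, every model $\Sigma=\Delta+\Gamma\Gamma^\top$ and every invertible $m\times m$ matrix $M$,
$$\mathcal K(\Sigma_W)\le T(W)\le R_\Delta(W)\le\mathcal K(\Sigma)+\|S^{1/2}(WM-W_\Sigma)\|_F^2+\operatorname{tr}\phi(M^\top M).\tag{4}$$
In particular, $\mathrm{OPT}=\inf_WT(W)$.

*Proof.* Let $\mathbb P$ be the joint law of $(X,Z)$. Form a second law by keeping the law of $Z$ and the conditional mean of $X$, and replacing $C_W$ by its diagonal. The divergence from $\mathbb P$ to this law is $T(W)/2$, and its $X$-marginal is $\mathcal N(0,\Sigma_W)$. Data processing gives the first inequality. The second follows from (3).

For the third, generate $x=\Gamma y+\Delta^{1/2}e$ from independent standard Gaussians $y,e$. Define $z$ by $M^\top z=(I+\Gamma^\top\Delta^{-1}\Gamma)^{1/2}y$, and let $\mathbb Q$ be the law of $(x,z)$. Given $x$, the vector $M^\top z$ has law $\mathcal N(W_\Sigma^\top x,I)$ under $\mathbb Q$ and law $\mathcal N((WM)^\top x,M^\top M)$ under $\mathbb P$. By the chain rule, $2\,\mathrm{KL}(\mathbb P\|\mathbb Q)$ equals the right side of (4).

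Now apply the chain rule in the other order. Given $z$, the two laws of $x$ are Gaussian with covariances $C_W$ and $\Delta$. Hence $2\,\mathrm{KL}(\mathbb P\|\mathbb Q)\ge R_\Delta(W)$. The last assertion follows by taking $W=W_\Sigma$ and $M=I$. ∎

### 2.2 A spectral reference model

Diagonal rescaling of the variables changes neither $T$ nor $\mathcal K$, provided encoders and models are rescaled accordingly. Given an encoder $W_0$, put $\Delta=\operatorname{diag}(C_{W_0})$. *Working in the units of $W_0$* means replacing $S$ by $\Delta^{-1/2}S\Delta^{-1/2}$ and every encoder $W$ by $\Delta^{1/2}W$. Then $\Delta=I$, and we write $R$ for $R_I$. These units are used only in the analysis, since the algorithms do not know $W_0$.

In these units let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $S$, with orthonormal eigenvectors $u_a$. Define
$$b_a=(1-1/\lambda_a)_+^{1/2},\qquad W_*=[\,b_1u_1\ \cdots\ b_mu_m\,],\qquad
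\Sigma_*=I+\sum_{a\le m}(\lambda_a-1)_+u_au_a^\top .$$
Then $W_*=W_{\Sigma_*}$ and $\|W_*\|\le1$. Both $C_{W_*}$ and $S\Sigma_*^{-1}$ have eigenvalues $\mu_a=\min\{\lambda_a,1\}$ for $a\le m$ and $\mu_a=\lambda_a$ for $a>m$. Put
$$\omega=\sum_a\phi(\mu_a)=\mathcal K(\Sigma_*)=R(W_*).$$

**Lemma 2.3 (Reference value and residual spectrum).** We have $\omega\le T(W_0)$. For $m\le k<p$,
$$\lambda_{k+1}\le2+\frac{2\min\{\omega,p\}}{k+1-m}.\tag{5}$$

*Proof.* Let $c_1\ge\dots\ge c_p$ be the eigenvalues of $C_{W_0}$. This matrix has unit diagonal, so $\sum_ac_a=p$ and $T(W_0)=\sum_a\phi(c_a)$. Interlacing gives $\lambda_{a+m}\le c_a\le\lambda_a$.

If $\lambda_a<1$, then $c_a\le\lambda_a<1$ and $\phi(c_a)\ge\phi(\lambda_a)$. If $a>m$ and $\lambda_a>1$, then $c_{a-m}\ge\lambda_a>1$ and $\phi(c_{a-m})\ge\phi(\lambda_a)$. These cases cover every nonzero term of $\omega$ and use distinct indices of $c$. Thus $\omega\le T(W_0)$.

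Interlacing also gives $\sum_{a>m}\lambda_a\le p$, and (2) gives $\sum_{a>m}(\lambda_a-2)_+\le2\omega$. Together these imply (5). ∎

## 3 Hardness for a fixed number of factors

### 3.1 Replicated measurements and their energies

Take vectors $a_1,\dots,a_q$ in a space of dimension at least $m$, and $\alpha>0$ with $\alpha|a_i|^2\le1/4$. Repeat the list $N$ times to obtain $p=Nq$ vectors. Define
$$X_i=\sqrt\alpha\,a_i^\top y+\sqrt{1-\alpha|a_i|^2}\,\zeta_i ,$$
where $y$ and the $\zeta_i$ are independent standard Gaussians. Then $S_{ii}=1$, $S_{ij}=\alpha a_i^\top a_j$ for $i\ne j$, and $S\succeq\frac34I$. For an orthogonal projector $P$ of rank $m$, put
$$f(P)=-\sum_{i=1}^q\log(1-\alpha\,a_i^\top Pa_i),\qquad f^*=\max_Pf(P).$$

**Lemma 3.1 (Value of a replicated instance).** We have $|\mathrm{OPT}+\log\det S+Nf^*|\le9m\sqrt p$.

*Proof.* For the upper bound, take a maximizing $P$. Let $\Gamma\Gamma^\top=(\alpha\,a_i^\top Pa_j)_{ij}$, $\Delta=I-\operatorname{diag}(\Gamma\Gamma^\top)$ and $\Sigma=\Delta+\Gamma\Gamma^\top$. Then
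$$\log\det\Sigma=-Nf^*+\log\det(I+\Gamma^\top\Delta^{-1}\Gamma)\le-Nf^*+m\log(1+p).$$
The matrix $S-\Gamma\Gamma^\top$ is positive semidefinite with diagonal $\Delta$. Since $\Sigma^{-1}\preceq\Delta^{-1}$ and $\operatorname{tr}(\Gamma^\top\Sigma^{-1}\Gamma)\le m$, we get $\operatorname{tr}(S\Sigma^{-1})\le p+m$. Substitution in (1) proves the upper bound.

For the lower bound, take any encoder $W$ and whiten its output $Z$. Put $G=\operatorname{Cov}(y,Z)$ and $z_i=\operatorname{Cov}(Z,\zeta_i)$. Bessel's inequality gives $G^\top G+\sum_iz_iz_i^\top\preceq I_m$. Hence $\sum_i|z_i|^2\le m$, and $GG^\top\preceq P$ for some projector $P$ of rank $m$. Moreover,
$$(C_W)_{ii}=1-\rho_i^2,\qquad 0\le\rho_i\le r_i+|z_i|,\qquad r_i=(\alpha\,a_i^\top Pa_i)^{1/2}\le\tfrac12 .$$
The set $E=\{i:|z_i|>1/4\}$ has at most $16m$ elements. The derivative of $-\log(1-\rho^2)$ is below $4$ on $[0,3/4]$, so
$$\sum_{i\notin E}\log(C_W)_{ii}\ge-Nf(P)-4\sqrt{mp}.$$
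The coordinates in $E$ are controlled by $I(X;Z)\ge I(X_E;Z)$ and Hadamard's inequality:
$$\log\det S-\log\det C_W\ge\log\det S_{EE}-\sum_{i\in E}\log(C_W)_{ii}.$$
Finally, $\log\det S_{EE}\ge16m\log(3/4)\ge-5m$. Adding the bounds gives
$$T(W)+\log\det S\ge-Nf^*-4\sqrt{mp}-5m .$$
Proposition 2.2 completes the proof. ∎

### 3.2 A tight frame that records the clique number

For a graph on $d\ge2$ vertices with clique number $c$, the Motzkin–Straus theorem [15] states that
$$\max_{|u|=1}\sum_{ij\text{ an edge}}u_i^2u_j^2=\tfrac12(1-1/c).$$
We also use a multiset of $h=O(d^2)$ vectors in $\{\pm1\}^d$ under whose uniform law the coordinates are four-wise independent fair signs. It can be constructed in polynomial time [1].

Put $\ell=3(d-1)h$ and $\alpha=1/(6d^4)$. Form the following list in $\mathbb R^d\oplus\mathbb R^{m-1}$:

- $d-1$ copies of each of the $h$ sign vectors;
- $h$ copies of each of $e_i+e_j$ and $e_i-e_j$, for every edge $ij$;
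- $2h$ copies of each of $e_i$ and $e_j$, for every non-edge $ij$;
- $2\ell$ copies of each of $e_{d+1},\dots,e_{d+m-1}$.

Its length is $q\le8md^2h$, and every vector has $|a|^2\le d$.

**Lemma 3.2 (Separation of clique numbers).** Put $\gamma=\alpha^2h/d^2$ and
$$\beta_c=\alpha\ell+\tfrac12\alpha^2\ell+3\alpha^2h(1-1/c)-2\ell(m-1)\log(1-\alpha).$$
Then $\beta_c\le f^*\le\beta_c+\gamma$. Moreover, $\beta_{c+1}-\beta_c\ge3\gamma$ for $1\le c<d$.

*Proof.* In this proof, sums over $a$ run over the first three groups. For a unit vector $u\in\mathbb R^d$, expansion gives $\sum_a(a^\top u)^2=\ell$ and
$$\begin{aligned}\sum_a(a^\top u)^4&=(d-1)h\Big(3-2\sum_iu_i^4\Big)+2(d-1)h\sum_iu_i^4+12h\sum_{ij\text{ an edge}}u_i^2u_j^2\\&=\ell+12h\sum_{ij\text{ an edge}}u_i^2u_j^2 .\end{aligned}$$
Consequently $\sum_a(a^\top u)^6\le d(\ell+6h)\le6d^2h$. On $[0,1/4]$ we have $0\le-\log(1-x)-x-x^2/2\le x^3$. Since $6\alpha^3d^2h=\gamma$, the Motzkin–Straus theorem proves the claim for $m=1$.

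For general $m$, the range of $P$ meets $\mathbb R^d$ in a unit vector $u$, by dimension. The leading $d\times d$ block of $P$ is therefore $uu^\top+P'$, where
$$P'\succeq0,\qquad \operatorname{tr}P'=t:=\sum_{j>d}(1-P_{jj}).$$
Compare $P$ with the projector onto $\operatorname{span}\{u,e_{d+1},\dots,e_{d+m-1}\}$. The derivative of $-\log(1-x)$ lies in $[1,2]$ on $[0,1/4]$. Thus $P$ gains at most $2\alpha\ell t$ on the first three groups and loses at least $2\alpha\ell t$ on the fourth. The maximum is attained at a projector of the comparison form, which reduces the claim to $m=1$.

Finally, $\beta_{c+1}-\beta_c=3\alpha^2h/(c(c+1))\ge3\gamma$. ∎

**Theorem 3.3 (Hardness).** Fix $m\ge1$ and $\delta>0$. For rational correlation matrices $S\succeq\frac34I$, it is NP-hard to approximate $\mathrm{OPT}$ within an additive $p^{1-\delta}$, or within a factor $1+p^{-\delta}$.

*Proof.* Use the list above, and put $\varepsilon_0=\gamma/(4q)\ge1/(1152\,m\,d^{12})$. A number $N$ of repetitions polynomial in $d$ makes both $9m\sqrt p$ and $p^{1-\delta}$ at most $\varepsilon_0p$.

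By Lemma 3.1, an estimate of $\mathrm{OPT}$ within $\varepsilon_0p$ determines $f^*$ within $2\varepsilon_0p/N=\gamma/2$. By Lemma 3.2, this determines the clique number. The relative statement follows because $\mathrm{OPT}\le\mathcal K(I)=-\log\det S\le p$. ∎

The models in the upper bound of Lemma 3.1 have all noise variances in $[1-d^{-3},1]$. The theorem therefore remains true if the noise variances are required to be equal up to any fixed factor greater than one. With exact equality, the problem is solved by principal components [19].

## 4 Approximation with unknown noise variances

### 4.1 Noise variances from a few regressors

The first lemma limits how small a noise variance needs to be.

**Lemma 4.1 (Noise floor).** For $0<\eta\le1$ there is an encoder $W_0$ with $T(W_0)\le\mathrm{OPT}+2\eta$ and
$$\frac{\eta\,\lambda_{\min}(S)}{2p}\le(C_{W_0})_{ii}\le\lambda_{\max}(S)\qquad\text{for all }i.$$

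*Proof.* Take $\Sigma\in\mathcal F_m$ with $\mathcal K(\Sigma)\le\mathrm{OPT}+\eta$, and replace it by its best scalar multiple. Then $\operatorname{tr}(S\Sigma^{-1})=p$. For $\tau=\eta\lambda_{\min}(S)/p$,
$$\mathcal K(\Sigma+\tau I)\le\mathcal K(\Sigma)+\tau\operatorname{tr}\Sigma^{-1}\le\mathrm{OPT}+2\eta .$$
Take $W_0=W_{\Sigma+\tau I}$ and apply (4). Since $W_0W_0^\top\preceq\tau^{-1}I$, we have $\frac\tau2I\preceq C_{W_0}\preceq S$. ∎

For a set $J$ of variables and positive penalties $\nu_j$, define the ridge regression values
$$v_i(J,\nu)=\min_c\Big\{\mathbb E(X_i-c^\top X_J)^2+\sum_{j\in J}\nu_jc_j^2\Big\}
=S_{ii}-S_{iJ}(S_{JJ}+\operatorname{diag}\nu)^{-1}S_{Ji}.$$

**Lemma 4.2 (All noise scales at once).** Let $W_0$ be any encoder and $\Delta=\operatorname{diag}(C_{W_0})$. There is a set $J$ with $|J|\le m$ such that, whenever $m\Delta_{jj}\le\nu_j\le2m\Delta_{jj}$ for $j\in J$,
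$$\tfrac12\Delta_{ii}\le v_i(J,\nu)\le6m^2\Delta_{ii}\qquad\text{for every }i.$$

*Proof.* Work in the units of $W_0$. Write $X_i=Y_i+r_i$ with $Y_i=\mathbb E[X_i\mid Z]$, so that $\mathbb Er_i^2=1$. The $Y_i$ span a space of dimension at most $m$. Choose among them a basis $(Y_j)_{j\in J}$ of maximum volume. By Cramer's rule, each $Y_i$ equals $c^\top Y_J$ for some $c$ with all $|c_j|\le1$. For this $c$ we have $X_i-c^\top X_J=r_i-c^\top r_J$, so
$$v_i\le(m+1)^2+2m^2\le6m^2 .$$
Conversely, for every $c$ the variable $c^\top Y_J$ is a function of $Z$. Hence
$$1\le\mathbb E(X_i-c^\top Y_J)^2\le2\,\mathbb E(X_i-c^\top X_J)^2+2\,\mathbb E(c^\top r_J)^2 .$$
The last expectation is at most $m|c|^2\le\sum_j\nu_jc_j^2$, which gives $v_i\ge1/2$. ∎

The residuals $r_i$ may be arbitrarily correlated. This is why the lemma applies when the factor model fits badly.

### 4.2 Two kinds of encoder error

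With $M=I$, inequality (4) weights an encoder error by $S$, whose leading eigenvalues can be arbitrarily large. A suitable $M$ removes these eigenvalues from the bound.

**Lemma 4.3 (Stability).** Work in the units of any $W_0$. If $\|V\|_F\le1/2$ and $V'$ is arbitrary, then
$$R(W_*+V+V')\le\omega+(20+8\lambda_{m+1})\|V\|_F^2+8\|S^{1/2}V'\|_F^2 .$$

*Proof.* Apply (4) with $\Sigma=\Sigma_*$ and $M=(I+W_*^\top V)^{-1}$. Then $\|M\|\le2$, and
$$(W_*+V+V')M-W_*=(I-W_*W_*^\top)VM+V'M .$$
The matrix $(I-W_*W_*^\top)S(I-W_*W_*^\top)$ has eigenvalues $\min\{\lambda_a,1/\lambda_a\}$ for $a\le m$ and $\lambda_a$ for $a>m$. The squared norm in (4) is therefore at most
$$8(1+\lambda_{m+1})\|V\|_F^2+8\|S^{1/2}V'\|_F^2 .$$
The singular values $\sigma_a$ of $M^{-1}$ lie in $[1/2,3/2]$, and Mirsky's inequality gives $\sum_a(\sigma_a-1)^2\le\|V\|_F^2$. On this interval the derivative of $\phi(\sigma^{-2})$ has modulus at most $24|\sigma-1|$. Thus $\operatorname{tr}\phi(M^\top M)\le12\|V\|_F^2$. ∎

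### 4.3 A finite library of encoders

For use in Section 6, the library is built from any matrix $\widehat S$ with $S\preceq\widehat S\preceq2S$. Its other inputs are $\varepsilon$ and an interval $[\tau_-,\tau_+]\subset(0,\infty)$. Put
$$k=m+\lceil2^{14}m^3/\varepsilon\rceil,\qquad\theta=\varepsilon/6 .$$
For every $J$ with $|J|\le m$, and every choice of powers of two $\nu_j\in[m\tau_-,2m\tau_+]$, carry out three steps.

1. Compute $v_i(J,\nu)$ with $\widehat S$ in place of $S$. Let $D$ be diagonal, with $D_{ii}$ the least power of four that is at least $2v_i$.

2. Put $\widehat S_D=D^{-1/2}\widehat SD^{-1/2}$. Find a $k$-dimensional subspace $F$ such that $x^\top\widehat S_Dx\le2\lambda_{k+1}(\widehat S_D)|x|^2$ for $x\perp F$. If $k\ge p$, take $F=\mathbb R^p$.

3. Take a $\theta$-net, in Frobenius norm, of the $p\times m$ matrices with columns in $F$ and Frobenius norm at most $10m^{3/2}$. For each net point $\widetilde W$, record the pair $(D,\,D^{-1/2}\widetilde W)$.

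In step 2, one may use the leading eigenspace of any symmetric matrix within $\frac12\lambda_{\min}(\widehat S_D)$ of $\widehat S_D$. Polynomially many bits therefore suffice, and no spectral gap is needed. The net points can be rounded to rational matrices, since they need not lie exactly in $F$. The number of recorded pairs is
$$\big(p\log(4\tau_+/\tau_-)\big)^{O(m)}\,2^{O(m^4\varepsilon^{-1}\log(2m/\varepsilon))}.\tag{6}$$

**Proposition 4.4 (The library contains a good encoder).** There is an absolute constant $c_0$ with the following property. Suppose that the diagonal entries of $\Delta=\operatorname{diag}(C_{W_0})$ lie in $[\tau_-,\tau_+]$, and let $\omega$ be the reference value of $W_0$. Then some recorded pair $(D,W)$ satisfies
$$\Delta\preceq D\preceq96m^2\Delta,\qquad
R_\Delta(W)\le\omega+\varepsilon\min\{\omega,p\}+c_0m^3 .$$

*Proof.* Take $J$ and $\nu$ from Lemma 4.2. Replacing $S$ by $\widehat S$ multiplies each ridge value by a factor in $[1,2]$, which gives the bounds on $D$.

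Work in the units of $W_0$. Then $I\preceq D\preceq96m^2I$, while $\widehat S_D$ and the net are unchanged. Let $\Pi$ be the orthogonal projector onto $F$. Since $\|D^{1/2}W_*\|_F^2\le96m^3$, some net point $\widetilde W$ is within $\theta$ of $\Pi D^{1/2}W_*$. Its encoder is $W=W_*+V+V'$, with
$$V=D^{-1/2}(\widetilde W-\Pi D^{1/2}W_*),\qquad V'=-D^{-1/2}(I-\Pi)D^{1/2}W_* .$$
Here $\|V\|_F\le\theta$. If $k\ge p$, then $V'=0$. Otherwise $D\succeq I$ gives $\lambda_{k+1}(\widehat S_D)\le2\lambda_{k+1}$, and hence
$$\|S^{1/2}V'\|_F^2\le384m^3\lambda_{k+1}.$$
Write $w=\min\{\omega,p\}$. Lemma 4.3 and (5) give
$$R(W)-\omega\le(36+16w)\theta^2+3072m^3\Big(2+\frac{2w}{k+1-m}\Big)\le\varepsilon w+6145m^3 .$$
Take $c_0=6145$. ∎

**Theorem 4.5 (Efficient approximation scheme).** Given rational $S\succ0$, a deterministic algorithm finds $\Sigma\in\mathcal F_m$ with
$$\mathcal K(\Sigma)\le\mathrm{OPT}+\varepsilon\min\{\mathrm{OPT},p\}+(c_0+4)m^3$$
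in time $2^{O(m^4\varepsilon^{-1}\log(2m/\varepsilon))}L^{O(m)}$.

*Proof.* Build the library with $\widehat S=S$ and an interval containing that of Lemma 4.1 for $\eta=1$. One can take $\log(\tau_+/\tau_-)$ polynomial in $L$. Return $\Sigma_W$ for the recorded encoder with the smallest $e^{T(W)}$, which is a rational number.

The encoder $W_0$ of Lemma 4.1 has $\omega\le\mathrm{OPT}+2$ by Lemma 2.3. Propositions 2.2 and 4.4 give the error bound, and (6) gives the running time. ∎

For fixed $m$, the choice $\varepsilon=\log\log p/\log p$ gives additive error $o(p)$ in polynomial time. The exponent $1$ in Theorem 3.3 is therefore the exact threshold, unless $\mathrm P=\mathrm{NP}$.

## 5 Relative error near an exact fit

The additive term in Theorem 4.5 matters only when $\mathrm{OPT}=O(m^3/\varepsilon)$. In that range, a good encoder can be formed from a few variables and their regression residuals on all the others. For a set $J$ of variables, put
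$$F_J=\operatorname{span}\{e_j,\ S^{-1}e_j:\ j\in J\}.$$
A change of units carries $F_J$ to the corresponding space for the rescaled matrix.

**Lemma 5.1 (Encoders from few columns).** Let $\Omega\ge m$, and suppose that $W_0$ has reference value $\omega\le\Omega$. There are a set $J$ of size $O(m\Omega^2/\varepsilon^2)$ and an encoder $W$ with columns in $F_J$ such that $T(W)\le(1+\varepsilon)\omega$.

*Proof.* Work in the units of $W_0$. Partition the eigenvalue indices into
$$I_0=\{a\le m:\lambda_a>1\},\qquad I_1=\{a\notin I_0:\lambda_a\notin[\tfrac12,2]\},$$
and the remaining set $I_2$. If $I_0$ is empty, take $W=W_*=0$. Since $\phi>1/6$ outside $[1/2,2]$, we have $|I_1|\le6\omega$. Let $U$ have the columns $u_a$ for $a\in I_0\cup I_1$. Their number $r$ is at most $7\Omega$. Put
$$B=\sum_{a\in I_2}(1-1/\lambda_a)u_au_a^\top .$$
Then $BU=0$, and (2) gives $\|B\|_F^2\le8\omega$.

*A sparse substitute for $U$.* Put $\delta=\varepsilon/(256\sqrt{m\Omega})$ and $s=\lceil96r/\delta^2\rceil$, so that $s\ge12r^2$. Draw $j_1,\dots,j_s$ independently with probabilities $\pi_j=|U^\top e_j|^2/r$, and set
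$$Q_0=\frac1s\sum_{t=1}^s\pi_{j_t}^{-1}e_{j_t}e_{j_t}^\top U .$$
Then $\mathbb EQ_0=U$. Bounding variances by second moments gives
$$\mathbb E\|A(Q_0-U)\|_F^2\le r\|A\|_F^2/s$$
for every fixed matrix $A$. Apply Markov's inequality with $A=U^\top$ and with $A=B$. Some outcome satisfies both
$$\|U^\top Q_0-I\|_F^2\le3r^2/s\le\tfrac14,\qquad\|BQ_0\|_F^2\le24r\omega/s .$$
Let $J$ be its set of sampled indices, and put $Q=Q_0(U^\top Q_0)^{-1}$. The rows of $Q$ outside $J$ vanish, and
$$U^\top Q=I,\qquad\|BQ\|_F\le\eta:=\delta\sqrt\omega .$$

*The encoder.* For $a\in I_0$, let $Q_a$ be the corresponding column of $Q$, and put $n_a=BQ_a$. Then
$$(I-S^{-1})Q_a=b_a^2u_a+n_a\in F_J .$$
Take the $a$th column of $W$ to be $b_au_a+n_a/b_a$ when $b_a^2>\eta$, and zero otherwise. The difference $H=WW^\top-W_*W_*^\top$ equals
$$\sum_{b_a^2>\eta}\big(u_an_a^\top+n_au_a^\top+b_a^{-2}n_an_a^\top\big)-\sum_{b_a^2\le\eta}b_a^2u_au_a^\top .$$
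Consequently
$$\|H\|_F\le(3+\sqrt m)\eta\le\frac{\varepsilon}{64}\sqrt{\omega/\Omega}.$$

*Its value.* We have $C_W^{-1}=C_{W_*}^{-1}+H$, and $H$ annihilates $u_a$ for $a\in I_1$. On the orthogonal complement of these vectors, $C_{W_*}^{-1}$ equals $I-B$ and has eigenvalues $x_a\in[1/2,2]$. By the Hoffman–Wielandt inequality, the eigenvalues of $C_W^{-1}$ there are $x_a+t_a$, with $\sum_at_a^2\le\|H\|_F^2$. In particular they exceed $1/4$.

For $x\ge1/4$, the derivative of $\phi(1/x)$ has modulus at most $16|x-1|$. Therefore
$$R(W)-\omega\le16\sum_a|t_a|\big(|x_a-1|+|t_a|\big)\le16\|H\|_F\big(\|B\|_F+\|H\|_F\big)\le\varepsilon\omega .$$
Since $T\le R$, this proves the lemma. ∎

We use the following result of Basu, Pollack and Roy [4, Theorem 4.1.2 and its proof]. Let $g$ be an integer polynomial of degree at most $d\ge2$ in $v$ variables, with coefficients of bit length $\tau$. In time $\tau^{O(1)}d^{O(v)}$, one can decide whether $g$ is positive somewhere and, if so, find a rational point where it is positive.

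**Theorem 5.2 (Relative-error approximation scheme).** Given rational $S\succ0$ and an integer $t\ge1$, a deterministic algorithm finds $\Sigma\in\mathcal F_m$ with
$$\mathcal K(\Sigma)\le(1+\varepsilon)\mathrm{OPT}+2^{-t}$$
in time $(L+t)^{O(m^8/\varepsilon^4)}$.

*Proof.* Put $\Omega=2(c_0+4)m^3/\varepsilon+1$. If $\mathrm{OPT}\ge\Omega-1$, the encoder found in Theorem 4.5 with accuracy $\varepsilon/2$ suffices. Otherwise take $W_0$ with $T(W_0)\le\mathrm{OPT}+2^{-t-2}$. By Lemmas 2.3 and 5.1, there is a set $J$ of size $O(m^7/\varepsilon^4)$ such that some encoder with columns in $F_J$ has
$$T(W)\le(1+\varepsilon)\mathrm{OPT}+2^{-t-1}.$$

Enumerate all sets of at most this size. For each, parametrize the encoder by $2m|J|$ real coefficients. By the Woodbury identity, $e^{T(W)}$ is a ratio of polynomials of degree at most $2mp$ in these coefficients. Its denominator is a power of $\det(I+W^\top SW)\ge1$. The condition $e^{T(W)}<z$ is thus one strict polynomial inequality.

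Bisection over $z\in[1,2e^{T(0)}]$, with the cited algorithm, finds a rational encoder whose value of $e^T$ is within $2^{-t-1}$ of the infimum for this $J$. Since $e^T\ge1$, its error in $T$ is no larger.

Run both procedures and return $\Sigma_W$ for the best encoder found. ∎

# Part II. Application to learning

## 6 Proper agnostic learning from a linear sample

Now $S$ is an unknown population covariance, and we observe independent draws from $\mathcal N(0,S)$. The discrepancy $\mathcal K$ and its infimum refer to this $S$. With a sample of size linear in $p$, the sample covariance is close to $S$ in relative operator norm but not in Kullback–Leibler divergence. We therefore use it only to list encoders.

### 6.1 A library with small additive error

**Lemma 6.1 (Refined library).** There is $\delta=1/\operatorname{poly}(m/\varepsilon)$ with the following property. Suppose that $S\preceq\widehat S\preceq(1+\delta)S$ and that $S$ has condition number at most $\kappa$, where $\kappa\ge3$. From $\widehat S$ one can list $(p\log\kappa)^{\operatorname{poly}(m/\varepsilon)}$ encoders, one of which satisfies
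$$T(W)\le(1+2\varepsilon)\mathrm{OPT}+7\varepsilon .$$

*Proof.* Take $W_0$ from Lemma 4.1 with $\eta=\varepsilon$, so that $\omega\le\mathrm{OPT}+2\varepsilon$. Build the library of Section 4.3 with $\tau_-=\varepsilon\lambda_{\min}(\widehat S)/(4p)$ and $\tau_+=\lambda_{\max}(\widehat S)$, and list its encoders. Let $(D,W_1)$ be the pair given by Proposition 4.4, and put $\Omega=c_0m^3/\varepsilon$.

If $\omega\ge\Omega$, then $T(W_1)\le(1+2\varepsilon)\omega$, which suffices. Suppose instead that $\omega<\Omega$. We refine every recorded pair as follows, and analyze the refinement of $(D,W_1)$ in the units of $W_0$.

*Correcting the noise variances.* We have $R(W_1)\le3\Omega$. By (2) and (3), all but $24\Omega/\delta^2$ diagonal entries of $C_{W_1}$ lie in $[1-\delta,1+\delta]$. Computing these entries from $\widehat S$ changes them by a factor in $[1,1+\delta]$.

Enumerate the possible exceptional sets. For each exceptional index $i$, enumerate a replacement value from a geometric grid of ratio $1+\delta$ in $[D_{ii}/(96m^2),D_{ii}]$. One of the resulting diagonal matrices $D'$ satisfies $\|D'-I\|\le3\delta$.

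*Locating the signal directions.* Put
$$G'=(I+D'^{-1/2}\widehat SD'^{-1/2})^{-1}=D'^{1/2}(D'+\widehat S)^{-1}D'^{1/2}.$$
Then $\|G'-(I+S)^{-1}\|=O(\delta)$. Let $\beta=\varepsilon/(16m)$, and let $F'$ be spanned by the eigenvectors of $G'$ with eigenvalue at most $\frac12-\frac\beta{12}$.

If $\lambda_a\ge1+\beta$, then $(1+\lambda_a)^{-1}\le\frac12-\frac\beta6$. Hence $u_a$ is within $O(\delta/\beta)$ of $F'$. When $\delta/\beta$ is small, Weyl's inequality and (2) give
$$\dim F'\le\#\{a:\lambda_a\ge1+\beta/6\}\le m+288\,\Omega/\beta^2 .$$
Discard every choice of $D'$ that violates this bound. For each remaining choice, take a $\delta$-net of the matrices with columns in $F'$ and Frobenius norm at most $\sqrt m$. List $D'^{-1/2}\widetilde W$ for each net point $\widetilde W$.

*The resulting error.* Let $-V'$ consist of the columns of $W_*$ with $\lambda_a<1+\beta$, and zeros elsewhere. Then $\|S^{1/2}V'\|_F^2\le m\beta$. Some listed encoder equals $W_*+V'+V$ with $\|V\|_F=O(\sqrt m\,\delta/\beta)$. Lemma 4.3 and (5) give
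$$T(W)\le\omega+O(m\Omega\delta^2/\beta^2)+\varepsilon/2 .$$
A sufficiently small $\delta=1/\operatorname{poly}(m/\varepsilon)$ makes this at most $\omega+\varepsilon$. The size of the list follows from (6) and the two enumerations. ∎

### 6.2 Fitting and selection on independent samples

Running time in the next theorem counts real arithmetic operations, Gaussian draws and eigendecompositions.

**Theorem 6.2 (Proper agnostic learning).** Let $S$ have condition number at most $\kappa$, where $\kappa\ge3$. From
$$n=\operatorname{poly}(m/\varepsilon)\,(p+\log\log\kappa)$$
independent draws of $\mathcal N(0,S)$, and in time $(n\log\kappa)^{\operatorname{poly}(m/\varepsilon)}$, one can find $\Sigma\in\mathcal F_m$ such that, with probability at least $0.9$,
$$\mathcal K(\Sigma)\le(1+\varepsilon)\mathrm{OPT}+\varepsilon .$$

*Proof.* It suffices to obtain $(1+O(\varepsilon))\mathrm{OPT}+O(\varepsilon)$ for $\varepsilon\le1/2$. Split the sample into three parts of size $n'$.

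*Listing.* If $n'$ is at least a sufficiently large multiple of $p/\delta^2$, the first sample covariance lies between $(1-\delta/4)S$ and $(1+\delta/4)S$ with probability at least $0.97$ [22, Section 4.7]. Divide it by $1-\delta/4$ and apply Lemma 6.1.

*Fitting.* For each listed $W$, generate the encoder outputs $Z$ on the second part. Estimate $\operatorname{Cov}(Z)$ by its empirical second moment. Fit each conditional law of $X_i$ given $Z$ by least squares without intercept. Declaring the $X_i$ independent given $Z$ produces a joint law whose $X$-marginal has covariance $\widehat\Sigma_W\in\mathcal F_m$.

By data processing and the chain rule, $\mathcal K(\widehat\Sigma_W)$ is at most $T(W)$ plus $p+1$ nonnegative estimation terms. Each is at most twice the divergence from the law of some pair $(X_i,Z)$ to its empirical Gaussian fit.

In dimension $d$, the empirical second moment $\widehat A$ of $n'>d+1$ draws from $\mathcal N(0,A)$ satisfies [16]
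$$\mathbb E\operatorname{tr}(\widehat A^{-1}A)=\frac{n'd}{n'-d-1}.$$
Jensen's inequality gives $\mathbb E\log\det\widehat A\le\log\det A$. With $d=m+1$, each estimation term therefore has expectation $O(m^2/n')$. Apply Markov's inequality to the good encoder from Lemma 6.1. With probability at least $0.97$, its fitted model has discrepancy at most $(1+2\varepsilon)\mathrm{OPT}+8\varepsilon$.

*Selection.* Let $S_3$ be the third sample covariance. Return the fitted model minimizing $\log\det\Sigma+\operatorname{tr}(S_3\Sigma^{-1})$. Up to a term independent of $\Sigma$, this criterion equals
$$\mathcal K(\Sigma)+\operatorname{tr}\big[(S_3-S)(\Sigma^{-1}-S^{-1})\big].$$
Let $x_a$ be the eigenvalues of $S\Sigma^{-1}$. The last trace is an average of $n'$ independent copies of $\sum_a(x_a-1)(g_a^2-1)$, with independent standard Gaussians $g_a$.

We have $(x-1)^2\le8\phi(x)$ for $x\le2$, and $x-1\le4\phi(x)$ for $x\ge2$. Hence $\sum_a(x_a-1)^2\le(1+4\mathcal K(\Sigma))^2$. For $t\le n'$, Bernstein's inequality [22, Section 2.8] bounds the modulus of the trace by
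$$O\big((1+\mathcal K(\Sigma))\sqrt{t/n'}\big)$$
with probability at least $1-2e^{-t}$.

The logarithm of the number of candidates is $\operatorname{poly}(m/\varepsilon)(\log p+\log\log\kappa)$. By a union bound, every deviation is at most $\varepsilon(1+\mathcal K(\Sigma))$ with probability at least $0.97$. Comparing the selected model with the good candidate proves the theorem. ∎

One can sample the instances of Theorem 3.3 and evaluate $\mathcal K$ on a learner's output. Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time proper learner achieves $\mathrm{OPT}+p^{1-\delta}$, whatever polynomial sample size it uses.

## 7 Discussion

### 7.1 The source of the difficulty

With equal noise variances, the quality of a direction depends on its total energy, which is a quadratic form. Separate variances replace this total by the nonlinear sum $f$ of individual energies. On a tight frame the quadratic part of $f$ is constant, and the quartic part can encode a clique.

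The hard instances have many equally strong directions, so every model leaves a large discrepancy. The algorithms use the converse of this observation. By (5), either there are few strong directions to search, or the discrepancy is large enough to absorb the directions that were omitted.

### 7.2 Scope

The exponents and constants are large, and the algorithms are not proposed as replacements for EM. In Theorem 5.2 the exponent depends on $\varepsilon$. We do not know whether this can be avoided without the additive term of Theorem 4.5. The discrepancy (1) requires a nonsingular $S$, and the sampling argument of Section 6 assumes Gaussian data.

## 8 Conclusion

For every fixed number of factors, maximum-likelihood factor analysis is NP-hard and has a polynomial-time approximation scheme. Unless $\mathrm P=\mathrm{NP}$, it has no fully polynomial scheme, and its additive error in polynomial time can be $o(p)$ but not $p^{1-\delta}$. A nearly best factor model for an arbitrary centered Gaussian distribution can be learned in polynomial time from a sample of size linear in the dimension.
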